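# Logarithmic Complexity of Operator Splitting with Variable Scaling for Nonlinear Multilevel Elliptic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

For commuting positive definite matrices with condition number $\kappa$, cycles of scaling parameters reduce the iteration count of alternating direction methods from the order $\sqrt\kappa$ to the order $\log\kappa$. We prove the same acceleration for a class of monotone inclusions without linearity or commutativity. One operator is strongly monotone in a multilevel energy norm, with geometrically decaying interaction between the levels. The other is of the same kind, or is the normal cone of a subspace compatible with the levels. A sweep of the scaling parameter, fixed in advance, then gives the Douglas–Peaceman–Rachford–Varga methods the complexity $O(\log\kappa\,\log(1/\varepsilon))$. The Peaceman–Rachford endpoint is excluded in the subspace case. This order is optimal for the class. As an application, Robin-type domain decomposition for strongly monotone, Lipschitz quasilinear equations on uniformly refined meshes needs $O(\log(1/h)\log(1/\varepsilon))$ iterations, with measurable coefficients and a fixed decomposition that may have cross points.

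*Key words:* Operator splitting, monotone operator, variable scaling parameter, parameter cycle, convergence rate, domain decomposition

*2020 MSC:* 47H05, 65J15, 65K05, 65N55

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We study the inclusion

$$0\in A(x)+B(x) \tag{1}$$

and the Douglas–Peaceman–Rachford–Varga (DPRV) family of methods for solving it. From $(x^k,a^k)\in\operatorname{graph}A$, such a method computes $(y^k,b^k)\in\operatorname{graph}B$ and $(x^{k+1},a^{k+1})\in\operatorname{graph}A$ by

$$y^k+\mu_kb^k=x^k-\mu_ka^k, \tag{2}$$

$$x^{k+1}+\mu_ka^{k+1}=x^k+\mu_ka^k-\gamma(x^k-y^k). \tag{3}$$

The values $\gamma=1$ and $\gamma=2$ give the Douglas–Rachford and the Peaceman–Rachford method.

The classical reason for varying the scaling parameter $\mu_k>0$ is speed. If $A$ and $B$ are commuting symmetric matrices with spectra in $[1,\kappa]$, the best constant parameter needs of the order of $\sqrt\kappa$ iterations to halve the error, while a geometric cycle needs only $O(\log\kappa)$ [17, 21]. The proof uses a common basis of eigenvectors, which is a severe restriction [3]. The published results on the speed of parameter cycles that we know, including Widlund's noncommutative one [23], concern linear operators.

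For nonlinear operators, the theory for constant scaling goes back to Lions and Mercier [14]. Variable scaling with summable relative changes was introduced for variational inequalities by He, Liao and Wang [12] and extended to maximal monotone operators by Dong and Fischer [6]; see [1, 2, 15] for later developments. These results show that one may vary $\mu_k$ without losing convergence or linear convergence. They do not recover the classical gain. For instance, the rate in [6, Theorem 2] is a product of one-step factors, so it is never better than the same bound for the best constant parameters.

In this paper we obtain the full logarithmic gain for a class of nonlinear inclusions. Commutativity is replaced by a condition on each operator separately, relative to a chain of $1+\log_2\kappa$ nested subspaces, or levels. The operator $B$ is *elliptic*: it is strongly monotone in the energy norm of the chain, and its interaction between two levels decays geometrically with their distance. Either $A$ is elliptic too and $0<\gamma\le2$, or $A$ is the normal cone of a subspace *compatible* with the chain and $0<\gamma<2$. Neither operator has to be differentiable or a subdifferential. Under these assumptions we prove the following.

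- A periodic sweep of $\mu_k$ reaches relative accuracy $\varepsilon$ in $O(\log\kappa\,\log(1/\varepsilon))$ iterations from every starting point. A second schedule gives the rate $\exp(-c\sqrt k)$, independently of $\kappa$, if the initial error is measured in a slightly stronger norm (Section 4).
- If the coarsest and the finest level are nontrivial, every constant parameter needs of the order of $\sqrt\kappa$ iterations from some starting point. Moreover, no parameter sequence improves the order $\log\kappa\,\log(1/\varepsilon)$ on the whole class (Section 5).

The constants depend only on $\gamma$ and on the constants in the assumptions. We make no attempt to keep them small.

Section 6 verifies the assumptions for Lions' Robin–Robin domain decomposition method [13] and for its augmented Lagrangian form [11] with cross points. For linear equations on general subdomains, a constant Robin parameter gives the convergence factor $1-O(h^{1/2})$ [16, 18]. Douglas and Huang [7] and Gander and Golub [10] accelerated the method by parameter cycles for linear model problems. Mesh-independent or polylogarithmic bounds are also known for other methods for linear problems, for example with two different Robin parameters on two subdomains [5], or with substructuring preconditioners [20]. For nonlinear equations, Engström and Hansen [9] proved convergence of Lions' method without a rate. We obtain $O(\log(1/h)\log(1/\varepsilon))$ iterations for strongly monotone, Lipschitz quasilinear equations, for a fixed decomposition and uniformly refined meshes.

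The main idea is as follows. A run of iterations with one parameter removes the error in a window of levels. Without commutativity it also creates new error, which need not be small. We show that the new error is concentrated at the two edges of the window. If the windows are wide and overlap suitably, each level is amplified at most twice during a sweep and is almost annihilated at least once.

## 2. Preliminaries

We fix the setting and then prove three auxiliary results.

Let $V_0\subseteq V_1\subseteq\dots\subseteq V_L=H$ be closed subspaces, where $L\ge1$, and put $\kappa:=2^L$. We set $V_l:=\{0\}$ for $l<0$ and $V_l:=H$ for $l>L$. Let $P_l$ be the orthogonal projection onto $V_l\ominus V_{l-1}$. Symbols such as $P_{\le l}$ denote the corresponding sums of projections.

**Definition 1.** A positive sequence $w=(w_l)_{l\in\mathbb Z}$ is a *$\delta$-weight* if $w_l\le2^{\delta|l-i|}w_i$ for all $i,l$. We write

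$$\langle x,a\rangle_w:=\sum_lw_l^2\langle P_lx,P_la\rangle,\qquad \|x\|_{\pm,w}^2:=\sum_lw_l^2\,2^{\pm l}\|P_lx\|^2 .$$

Here and below the index $w$ is omitted if $w\equiv1$. We call $\|\cdot\|_+$ the energy norm.

**Definition 2.** A map $F:H\to H$ is *elliptic* with constants $\alpha,M,\sigma>0$ if

$$\langle F(x)-F(x'),x-x'\rangle\ge\alpha\|x-x'\|_+^2\quad\text{for all }x,x'\in H, \tag{4}$$

and if, for all $i$ and $l$,

$$\|P_i(F(x)-F(x'))\|_-\le M2^{-\sigma|i-l|}\|x-x'\|_+\quad\text{whenever }x-x'\in\operatorname{ran}P_l. \tag{5}$$

Condition (5) is a nonlinear form of the strengthened Cauchy–Schwarz inequality of multilevel theory. It holds if $F$ is $M$-Lipschitz from $\|\cdot\|_{+,w}$ to $\|\cdot\|_{-,w}$ for the two weights $w_l=2^{\pm\sigma l}$. In the norm of $H$, an elliptic map is strongly monotone with modulus $\alpha$ and, by (8) below, Lipschitz with modulus $O(\kappa)$. Thus it is maximal monotone, and $\kappa$ plays the role of its condition number.

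**Definition 3.** A closed subspace $X\subseteq H$ is *compatible* with constant $K\ge1$ if

$$\operatorname{dist}(v,X\cap V_l)\le K\operatorname{dist}(v,X)\quad\text{for all }l\text{ and all }v\in V_l .$$

**Assumption 1.** The operator $B$ is elliptic with constants $\alpha,M,\sigma$, and one of the following holds.

(A1) $A$ is elliptic with the same constants, and $\gamma\in(0,2]$.

(A2) $A$ is the normal cone operator $N_X$ of a subspace $X$ that is compatible with constant $K$, and $\gamma\in(0,2)$. In this case $\operatorname{graph}A=X\times X^\perp$.

Under Assumption 1, the inclusion (1) has a unique solution $x^*$. We put $a^*:=-B(x^*)\in A(x^*)$. In Sections 2–5, the constants $c,C>0$ and those implied by $\lesssim$ and $\simeq$ depend only on $\alpha,M,\sigma,K,\gamma$. In particular, they do not depend on $L$.

The first lemma shows that monotonicity survives the insertion of a slowly varying weight. For linear operators, stability results of this kind usually come from complex interpolation [19]. We need a nonlinear version.

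Let $R_l$, $l\in\mathbb Z$, be orthogonal projections with mutually orthogonal ranges. Suppose that they sum to $I$ and that only finitely many are nonzero. Given numbers $\rho_l>0$, put

$$(z,z')_w:=\sum_lw_l^2\langle R_lz,R_lz'\rangle,\quad |z|_w^2:=(z,z)_w,\quad |z|_{\pm,w}^2:=\sum_lw_l^2\rho_l^{\pm1}\|R_lz\|^2. \tag{6}$$

**Lemma 1.** *Let $\theta=0$, or let $\theta\in(0,1]$ and $\rho_l\le1$ for all $l$. Let $G:H\to H$. For $z,z'\in H$ write $\Delta:=z-z'$ and $d:=G(z)-G(z')$. Suppose that, for all $z,z',i,l$,*

$$\langle\Delta,d\rangle\ge\theta\|d\|^2+\alpha|\Delta|_+^2,\qquad |R_id|_-\le M2^{-\sigma|i-l|}|\Delta|_+\ \text{ if }\Delta\in\operatorname{ran}R_l. \tag{7}$$

*Then there are $\delta,C>0$, depending only on $\alpha,M,\sigma$, so that for all $\delta$-weights $w$ and all $z,z'$,*

$$|d|_{-,w}\le C|\Delta|_{+,w},\qquad(\Delta,d)_w\ge\theta|d|_w^2+\tfrac\alpha2|\Delta|_{+,w}^2 .$$

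*Proof.* Put $u_l:=|R_l\Delta|_+$ and $g_l:=G(z'+R_{\le l}\Delta)-G(z'+R_{<l}\Delta)$. Then $d=\sum_lg_l$ and $|R_ig_l|_-\le M2^{-\sigma|i-l|}u_l$. For $\delta\le\sigma/2$ this gives

$$w_i|R_id|_-\le M\sum_l2^{-\sigma|i-l|/2}w_lu_l .$$

The first assertion follows by Young's convolution inequality.

For the second, put $t_{pil}:=\langle R_i(R_p\Delta-\theta g_p),R_ig_l\rangle$ and $D:=|i-p|+|i-l|$. Then

$$\sum_{p,i,l}w_i^2t_{pil}=(\Delta,d)_w-\theta|d|_w^2,\qquad|t_{pil}|\le M(1+M)2^{-\sigma D}u_pu_l .$$

On any interval $\mathcal I$ of integers the sum of the $g_l$ telescopes. Hence (7) yields

$$\sum_{p,l\in\mathcal I}\sum_it_{pil}\ge\alpha\sum_{l\in\mathcal I}u_l^2 .$$

We add these inequalities over the maximal intervals of $\{l\mid w_l^2>\tau\}$ and integrate over $\tau>0$. The result is

$$\sum_{p,i,l}m_{pl}\,t_{pil}\ge\alpha|\Delta|_{+,w}^2,$$

where $m_{pl}$ is the minimum of $w_q^2$ over all $q$ between $p$ and $l$, endpoints included.

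Both $w_i^2$ and $m_{pl}$ lie between $2^{-\delta D}w_pw_l$ and $2^{\delta D}w_pw_l$. We fix the offsets $p'=p-i$ and $l'=l-i$ and apply the Cauchy–Schwarz inequality to the sum over $i$. This gives

$$\sum_{p,i,l}|w_i^2-m_{pl}|\,|t_{pil}|\le M(1+M)\,|\Delta|_{+,w}^2\sum_{p',l'\in\mathbb Z}\bigl(2^{\delta D}-2^{-\delta D}\bigr)2^{-\sigma D},$$

with $D=|p'|+|l'|$. The last series tends to $0$ as $\delta\to0$, which proves the second assertion. □

Take $R_l=P_l$, $\rho_l=2^l$ and $\theta=0$. We obtain $\delta_1\in(0,1/4]$ with the following property. If $(y,b)$ is the difference of two points in the graph of an elliptic map and $w$ is a $\delta_1$-weight, then

$$\|b\|_{-,w}\lesssim\|y\|_{+,w},\qquad\langle y,b\rangle_w\ge\tfrac\alpha2\|y\|_{+,w}^2. \tag{8}$$

Next we define the norms in which the error is measured while $\mu_k=2^{-n}$. In case (A1) put $P'_l:=P''_l:=P_l$. In case (A2), let $Q$ be the orthogonal projection onto $X^\perp$, and put $X_l:=X\cap V_l$ and $Y_l:=\overline{QV_l}$. Let $P'_l$ and $P''_l$ be the orthogonal projections onto $X_l\ominus X_{l-1}$ and $Y_l\ominus Y_{l-1}$. The *profile* of a pair $\zeta=(x,a)$ at scale $n\in\mathbb Z$ consists of the seminorms

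$$\pi_l^n(\zeta):=\begin{cases}2^{l/2}\|P'_lx\|,&l<n,\\ \bigl(2^n\|P'_{\ge n}x\|^2+2^{-n}\|P''_{\le n}a\|^2\bigr)^{1/2},&l=n,\\ 2^{-l/2}\|P''_la\|,&l>n.\end{cases}$$

We put $\|\zeta\|_{n,w}^2:=\sum_lw_l^2\pi_l^n(\zeta)^2$. By $[x,a]_{n,w}$ we denote the norm on $H\times H$ obtained in the same way with $P_l$ in place of both $P'_l$ and $P''_l$.

For a $\frac14$-weight, $w_l^22^l$ increases and $w_l^22^{-l}$ decreases by a factor of at least $\sqrt2$ from each level to the next. Therefore

$$[x,a]_{n,w}\le\|x\|_{+,w}+\|a\|_{-,w},\qquad[x,a]_{n,w}\le w_n\bigl(2^{n/2}\|x\|+2^{-n/2}\|a\|\bigr). \tag{9}$$

Summing geometric series, we also get

$$[x,a]_{n,w}^2\simeq\sum_{l\le n}w_l^22^l\|P_{\ge l}x\|^2+\sum_{l\ge n}w_l^22^{-l}\|P_{\le l}a\|^2. \tag{10}$$

**Lemma 2.** *In case (A2), $\|(x,a)\|_{n,w}\simeq[x,a]_{n,w}$ for all $(x,a)\in X\times X^\perp$, all $n$, and all $\frac14$-weights $w$.*

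*Proof.* Formula (10) also holds for $\|(x,a)\|_{n,w}$, with $P'$ in the first sum and $P''$ in the second. So it suffices to compare the tails.

With $v:=P_{\le l}x$, compatibility gives

$$\operatorname{dist}(x,V_l)\le\operatorname{dist}(x,X_l)\le\|x-v\|+K\operatorname{dist}(v,X)\le(1+K)\operatorname{dist}(x,V_l).$$

Hence $\|P'_{>l}x\|\simeq\|P_{>l}x\|$. Moreover,

$$\|P''_{\le l}a\|=\sup\{\langle a,v\rangle\mid v\in V_l,\ \|Qv\|\le1\}\ge\|P_{\le l}a\|.$$

Subtracting from $v$ its projection onto $X_l$ leaves $\langle a,v\rangle$ unchanged and makes $\|v\|\le K$. Thus $\|P''_{\le l}a\|\le K\|P_{\le l}a\|$. □

**Lemma 3.** *Let $(y,b)$ be the difference of two points in the graph of an elliptic map. Let $\mu=2^{-n}$, and suppose that $r:=y+\mu b$ equals $x+\mu a$ or $x-\mu a$ for some $x,a\in H$. Then, for every $\delta_1$-weight $w$,*

$$\|y\|_{+,w}^2+\|b\|_{-,w}^2\ \lesssim\ 2^n\sum_lw_l^2\,2^{-|l-n|}\|P_lr\|^2\ \lesssim\ [x,a]_{n,w}^2 .$$

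*Proof.* Put $v:=P_{\le n}r$ and $f:=\mu^{-1}P_{>n}r$. The middle term equals $\|v\|_{+,w}^2+\|f\|_{-,w}^2$. Since $y-v=-\mu(b-f)$, we have $\langle y-v,b-f\rangle_w\le0$. Because $\langle v,f\rangle_w=0$, it follows that

$$\langle y,b\rangle_w\le\|y\|_{+,w}\|f\|_{-,w}+\|v\|_{+,w}\|b\|_{-,w}.$$

Now (8) gives the first inequality. The second follows level by level from the monotonicity of $w_l^22^l$ and $w_l^22^{-l}$. □

## 3. The DPRV family with sweeping scaling

The algorithm below is the iteration (2), (3) with parameters that are fixed in advance.

**Sweeping DPRV Algorithm**

**Step 0.** Choose $(x^0,a^0)\in\operatorname{graph}A$, an integer $s\ge1$, and nonnegative integers $J_0,J_1,\dots$. Set $\nu:=0$.

**Step 1.** For $j=0,1,\dots,J_\nu$, perform $4^s$ iterations (2), (3) with $\mu_k=2^{-js}$.

**Step 2.** For $j=J_\nu,\dots,1,0$, perform $4^s$ iterations (2), (3) with $\mu_k=2^{-js}$.

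**Step 3.** Set $\nu:=\nu+1$ and go to Step 1.

The $4^s$ iterations with one value of $j$ form a *stage*. Steps 1 and 2 are *sweeps* of height $J_\nu$, and together they form *round* $\nu$. The index $k$ counts all iterations.

**Remark 1.** Each iteration evaluates one resolvent of $A$ and one of $B$. The element $a^k$ used in (2) is the one produced by the preceding step (3). The subspaces $V_l$ occur only in the analysis.

**Remark 2.** For the choices of $J_\nu$ made below, the relative changes of $\mu_k$ are not summable. Hence even convergence of the algorithm does not follow from [1, 6, 12, 15].

## 4. Convergence

Assumption 1 is in force throughout this section. We analyze one iteration, then one stage, and then one sweep.

Fix $n\in\mathbb Z$ and $\mu=2^{-n}$. Every $z\in H$ has a unique representation $z=\hat x+\mu\hat a$ with $(\hat x,\hat a)\in\operatorname{graph}A$. Let $(\hat y,\hat b)\in\operatorname{graph}B$ satisfy $\hat y+\mu\hat b=\hat x-\mu\hat a$, and put $G(z):=\hat x-\hat y$. While $\mu_k=\mu$, the points $z^k:=x^k+\mu a^k$ satisfy

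$$z^{k+1}=z^k-\gamma G(z^k),$$

and $G$ vanishes at $z^*:=x^*+\mu a^*$.

For two points $z,z'$, let $\Delta,d,x,a,y,b$ denote the differences of the corresponding values of $z,G,\hat x,\hat a,\hat y,\hat b$. Then

$$\Delta=x+\mu a,\qquad d=x-y=\mu(a+b).$$

Consequently,

$$\langle\Delta,d\rangle=\|d\|^2+\mu\langle x,a\rangle+\mu\langle y,b\rangle, \tag{11}$$

and the same identity holds for $\langle\cdot,\cdot\rangle_w$.

From now on we use the notation (6) with

$$\rho_l:=2^{-|l-n|},\qquad R_l:=P'_l\ \ (l<n),\qquad R_l:=P''_l\ \ (l>n),\qquad R_n:=I-\sum_{l\ne n}R_l .$$

In case (A1) this means $R_l=P_l$. In case (A2) we have $R_n=P'_{\ge n}+P''_{\le n}$.

**Lemma 4.** *There is $\delta_0\in(0,\delta_1]$, depending only on $\alpha,M,\sigma,K,\gamma$, so that for all $\delta_0$-weights $w$, all $z,z'\in H$, and all $n,n'\in\mathbb Z$,*

$$\|y\|_{+,w}\lesssim\|(x,a)\|_{n,w}\simeq2^{n/2}|\Delta|_{+,w}, \tag{12}$$

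$$\|(x,a)\|_{n',w}\lesssim\|y\|_{+,w}+w_{n'}2^{|n'-n|/2}\,2^{n/2}\|d\|, \tag{13}$$

$$|d|_{-,w}\le C|\Delta|_{+,w},\qquad(\Delta,d)_w\ge\tfrac\gamma2|d|_w^2+c|\Delta|_{+,w}^2. \tag{14}$$

*In case (A1) we also have $\|(x,a)\|_{n,w}\simeq\|x\|_{+,w}$.*

*Proof.* Let $w$ first be a $\delta_1$-weight. The left inequality in (12) follows from Lemmas 2 and 3, since $y+\mu b=x-\mu a$. For (13), write $(x,a)=(y,-b)+(d,2^nd)$. Apply the first inequality in (9) to the first summand and the second to the second, and use (8) and Lemma 2.

*Case (A1).* Lemma 3, applied to $A$ with $r=\Delta$, together with (8) and (9), gives

$$\|(x,a)\|_{n,w}\simeq\|x\|_{+,w}\simeq2^{n/2}|\Delta|_{+,w}.$$

Using $d=x-y$ on the levels $l>n$ and $d=\mu(a+b)$ on the others, we get

$$2^n|d|_{-,w}^2\le\|x-y\|_{+,w}^2+\|a+b\|_{-,w}^2\lesssim\|x\|_{+,w}^2 .$$

This is the first inequality in (14). The second follows from the weighted form of (11), from (8), and from $\gamma\le2$.

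*Case (A2).* By definition, $2^{n/2}|\Delta|_{+,w}=\|(x,a)\|_{n,w}$.

For $l<n$ we have $R_ld=\mu P'_lb$ and $\operatorname{ran}P'_l\subseteq V_l$. For $l>n$ we have $R_ld=-P''_ly$ and $\operatorname{ran}P''_l\perp V_{l-1}$. Finally,

$$\|R_nd\|^2\le\|d\|^2\le\|P_{\ge n}(x-y)\|^2+\mu^2\|P_{\le n}(a+b)\|^2 .$$

Hence

$$2^n|d|_{-,w}^2\le\sum_{l<n}w_l^22^{-l}\|P_{\le l}b\|^2+\sum_{l>n}w_l^22^l\|P_{\ge l}y\|^2+[x-y,a+b]_{n,w}^2 .$$

The right-hand side is $\lesssim\|b\|_{-,w}^2+\|y\|_{+,w}^2+[x,a]_{n,w}^2\lesssim\|(x,a)\|_{n,w}^2$. This proves the first inequality in (14) for all $\delta_1$-weights. The choice $w_i=2^{\delta_1|i-l|}$ then yields the second condition in (7), with $\delta_1$ in place of $\sigma$.

By (11), $\langle\Delta,d\rangle\ge\|d\|^2+\alpha\mu\|y\|_+^2$. By (13) with $n'=n$, we have $|\Delta|_+^2\lesssim\mu\|y\|_+^2+\|d\|^2$. Since $\gamma<2$, the first condition in (7) holds with $\theta=\gamma/2$ and some $c>0$ in place of $\alpha$. Lemma 1 now provides $\delta_0$ and the second inequality in (14). □

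Write $\zeta^k:=(x^k-x^*,a^k-a^*)$, $\Delta^k:=z^k-z^*$ and $d^k:=G(z^k)$. In the next two lemmas the iterations are counted from the beginning of a run with constant parameter $\mu=2^{-n}$. The first of them is a discrete nonlinear analogue of the smoothing estimates for analytic semigroups.

**Lemma 5.** *Let $w$ be a $\delta_0$-weight and $e_k:=|\Delta^k|_{+,w}$. Then, for all $m\ge1$,*

$$|z^m-z^0|_w\lesssim\sqrt m\,e_0,\qquad|d^m|_w\lesssim e_0/\sqrt m,\qquad e_m\lesssim e_0 .$$

*Proof.* By (14),

$$\begin{aligned}|z^{k+1}-z^0|_w^2-|z^k-z^0|_w^2&=-2\gamma(\Delta^k,d^k)_w+\gamma^2|d^k|_w^2+2\gamma(\Delta^0,d^k)_w\\ &\le-2\gamma ce_k^2+2\gamma Ce_0e_k\\ &\le-\gamma ce_k^2+\gamma C^2c^{-1}e_0^2 .\end{aligned}$$

Summation gives the first assertion and the bound $\sum_{k<m}e_k^2\lesssim me_0^2$.

Put $r_k:=|d^k|_w^2$. Applied to $z^{k+1}$ and $z^k$, (14) gives $r_{k+1}\le r_k-2c\gamma|d^k|_{+,w}^2$. Also,

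$$r_k\le|d^k|_{+,w}|d^k|_{-,w}\le Ce_k|d^k|_{+,w}.$$

We may assume $r_m>0$. Then $r_k$ and $e_k$ are positive for $k\le m$, and $r_k-r_{k+1}\gtrsim r_k^2/e_k^2$. Thus $1/r_{k+1}-1/r_k\gtrsim e_k^{-2}$. By the Cauchy–Schwarz inequality,

$$\frac1{r_m}\gtrsim\sum_{k<m}e_k^{-2}\ge\frac{m^2}{\sum_{k<m}e_k^2}\gtrsim\frac m{e_0^2}.$$

This is the second assertion. The third follows from

$$ce_m^2\le(\Delta^m,d^m)_w=(\Delta^0,d^m)_w+(z^m-z^0,d^m)_w\lesssim e_0e_m+e_0^2.\qquad\square$$

Put $\delta:=\min\{\delta_0/3,1/14\}$. The next lemma says that a stage changes little outside the window $|l-n|\le2s$ and leaves little inside it.

**Lemma 6.** *Let $m=4^s$ and $|n'-n|\le s$. Put $t_l:=|l-n|-2s$ and $\varphi_l:=2^{2\delta t_l}$. Then, for every $\delta$-weight $w$,*

$$\|\zeta^m-\zeta^0\|_{n,w\varphi}+\|\zeta^m\|_{n',w/\varphi}\lesssim\|\zeta^0\|_{n,w}.$$

*Proof.* Both $w\varphi$ and $w/\varphi$ are $\delta_0$-weights. Let $e_0:=|\Delta^0|_{+,w}$, so that $\|\zeta^0\|_{n,w}\simeq2^{n/2}e_0$. Since $\rho_l=2^{-t_l}/m$ and $4\delta\le1$, distinguishing the signs of $t_l$ shows

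$$\varphi_l^2\rho_l\le\rho_l+m^{-1},\qquad\varphi_l^{-2}\rho_l^{-1}\le\rho_l^{-1}+m .$$

Lemma 5 and (14) therefore give

$$|z^m-z^0|_{+,w\varphi}^2\le|z^m-z^0|_{+,w}^2+m^{-1}|z^m-z^0|_w^2\lesssim e_0^2,$$

$$|d^m|_{-,w/\varphi}^2\le|d^m|_{-,w}^2+m|d^m|_w^2\lesssim e_0^2. \tag{15}$$

By (12), the first line is the required bound for $\zeta^m-\zeta^0$.

The second inequality in (14) implies $|\Delta^m|_{+,w/\varphi}\lesssim|d^m|_{-,w/\varphi}$. So (12) and (15) yield

$$\|y^m-x^*\|_{+,w/\varphi}\lesssim2^{n/2}e_0,$$

where $y^m$ is computed with the parameter $\mu$.

It remains to pass to the scale $n'$. For all $l$,

$$w_l^2(\rho_l^{-1}+m)\ge w_n^2\,2^{(1-2\delta)\max\{|l-n|,2s\}}\ge w_n^2\,2^{(1-2\delta)2s}.$$

Hence (15) gives $w_n\|d^m\|\lesssim2^{-(1-2\delta)s}e_0$. Also $w_{n'}/\varphi_{n'}\le2^{5\delta s}w_n$. Now (13), with the weight $w/\varphi$, shows

$$\|\zeta^m\|_{n',w/\varphi}\lesssim\bigl(1+2^{(7\delta-1/2)s}\bigr)2^{n/2}e_0\lesssim2^{n/2}e_0.\qquad\square$$

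We now group the levels into the blocks $I_i:=\{l\mid is-s/2<l\le is+s/2\}$. The *block profile* of $\zeta$ at a scale $n\ge0$ is the vector $u=(u_i)_{i\ge0}$ with

$$u_i:=\Bigl(\sum_{l\in I_i}\pi_l^n(\zeta)^2\Bigr)^{1/2}.$$

Its Euclidean norm is $\|u\|=\|\zeta\|_n$. We also use $\|u\|_*^2:=\sum_i2^iu_i^2$. Inequalities between vectors are meant componentwise. Put $\eta:=2^{-\delta s/2}$.

**Lemma 7.** *There are constants $C_1$ and $s_1$ so that the following holds for $s\ge s_1$ and every sweep of any height $J$. Let $u$ be the block profile of the error before the sweep, at the scale of its first stage. Let $\bar u$ be that after the sweep, at the scale of its last stage. Then*

$$\bar u\le Du+r,\qquad\|r\|\lesssim\eta\|u\|,\qquad\|r\|_*\lesssim\eta\|u\|_* .$$

*Here $D$ is diagonal, with entries $0$ for $i\le J+1$, $1+C_1$ for $i=J+2$, and $1$ for $i>J+2$. Moreover, $\|\zeta^k\|_n\lesssim\|u\|$ for every iteration $k$ of the sweep, where $\mu_k=2^{-n}$.*

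*Proof.* Consider stage $j$, and let $n=js$. Let $n'$ be the scale of the next stage. For the last stage of a sweep we have $n'=n$. Let $v$ be the block profile of the error $\zeta$ before the stage, at scale $n$. Let $v^+$ be that of the error $\zeta^+$ after the stage, at scale $n'$.

Put

$$f_l:=\begin{cases}\pi_l^n(\zeta^+-\zeta),&t_l>0,\\ \pi_l^{n'}(\zeta^+),&t_l\le0.\end{cases}$$

For $t_l>0$ the seminorms $\pi_l^n$ and $\pi_l^{n'}$ coincide. Thus, for all $l$,

$$\pi_l^{n'}(\zeta^+)\le\mathbf 1_{\{t_l>0\}}\pi_l^n(\zeta)+f_l .$$

For $p=j\pm2$ we apply Lemma 6 with $w_l:=2^{-\delta|l-ps|}$. On the half-line $\pm(l-n)\ge0$ we have $|t_l|=|l-ps|$. There, $w_l\varphi_l$ equals $2^{\delta|l-ps|}$ if $t_l>0$, and $w_l/\varphi_l$ equals $2^{\delta|l-ps|}$ if $t_l\le0$. Since $|l-ps|\ge s|i-p|/2$ for $l\in I_i$, we obtain

$$\Bigl(\sum_{\pm(l-n)\ge0}4^{\delta|l-ps|}f_l^2\Bigr)^{1/2}\lesssim\|\zeta\|_{n,w}\le\sum_q\eta^{|q-p|}v_q .$$

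On the blocks with $|i-j|\le1$ we have $t_l<0$. Therefore, with a constant $C_1$,

$$v_i^+\le\mathbf 1_{\{|i-j|\ge2\}}v_i+C_1\sum_{p=j\pm2}\sum_q\eta^{|i-p|+|q-p|}v_q .$$

Let $\eta\le1/2$. Unless $i=q=p$, we have $\eta^{|i-p|+|q-p|}\le32\eta\,2^{-|i-j|-|q-j|}$. Let $\Gamma$ be the matrix $(2^{-|i-q|})_{i,q\ge0}$ with columns $g_j$, and put $\tau:=64C_1\eta$. Then

$$v^+\le D_jv+\tau c_jg_j,\qquad c_j:=(\Gamma v)_j. \tag{16}$$

Here $D_j$ is diagonal, with entries $0$ for $|i-j|\le1$, $1+C_1$ for $|i-j|=2$, and $1$ otherwise.

Every product of distinct matrices $D_j$ has entries at most $C_2:=(1+C_1)^2$, and $D_0\cdots D_J=D$. Put $\mathbf c:=(c_0,\dots,c_J,0,\dots)$ and $r:=\tau C_2\Gamma\mathbf c$. Iterating (16) along the sweep gives $\bar u\le Du+r$. It also gives $v\le C_2u+r$ at every stage, so

$$\mathbf c\le C_2\Gamma u+\tau C_2\Gamma^2\mathbf c .$$

In both $\|\cdot\|$ and $\|\cdot\|_*$, the norm of $\Gamma$ is at most $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. Choose $s_1$ so large that $\eta\le1/2$ and $72\tau C_2\le1$ for $s\ge s_1$. Then $\|\mathbf c\|\le12C_2\|u\|$ and $\|\mathbf c\|_*\le12C_2\|u\|_*$. The bounds for $r$ follow, and $\|v\|\lesssim\|u\|$ at every stage. Lemma 5 and (12) extend the last bound to the iterations within a stage. □

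We measure the initial error by

$$E_0:=\|x^0-x^*\|+\|a^0-a^*\|_- .$$

By the definition of the profile and Lemma 2, $E_0\simeq\|\zeta^0\|_0$.

**Theorem 1.** *Let Assumption 1 be satisfied. There are $s_0$ and $C$, depending only on $\alpha,M,\sigma,K,\gamma$, so that the Sweeping DPRV Algorithm has the following properties for every $s\ge s_0$ and every starting point.*

(a) *Let $J_\nu=J:=\lceil L/s\rceil$ for all $\nu$, and put $T:=4^s(J+1)$. Then, for all $k$,*

$$\|y^k-x^*\|_+\le C\,2^{-k/T}E_0 .$$

*In particular, for fixed $s$ and $\varepsilon\in(0,1/2]$, the error is at most $\varepsilon E_0$ after $O(\log\kappa\,\log(1/\varepsilon))$ iterations.*

(b) *Let $J_\nu=\nu$ for all $\nu$, and put $w_l:=2^{l/(2s)}$. Then, for all $k$,*

$$\|y^k-x^*\|_+\le C\,2^{-\sqrt k/2^{s+2}}\bigl(\|x^0-x^*\|+\|a^0-a^*\|_{-,w}\bigr).$$

*In case (A1), the same bounds hold for $\|x^k-x^*\|_+$.*

*Proof.* Each sweep begins at the scale at which the preceding one ended, so Lemma 7 can be applied repeatedly. By Lemmas 4 and 7, the errors in question are $\lesssim\|u\|$, where $u$ is the block profile before the current sweep.

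(a) The profile at scale $n$ is supported in $\{0,\dots,L\}\cup\{n\}$. Since $Js\ge L$, we have $u_i=0$ for $i>J$. Hence $Du=0$ and $\|\bar u\|\lesssim\eta\|u\|$. For large $s_0$, every sweep therefore reduces $\|u\|$ at least by the factor $1/2$. A sweep has $T$ iterations, and initially $\|u\|\simeq E_0$.

(b) Let $u^\nu$ be the block profile before round $\nu$. Two applications of Lemma 7 with $J=\nu$ give

$$u^{\nu+1}\le D^2u^\nu+r^\nu,\qquad\|r^\nu\|\lesssim\eta\|u^\nu\|,\qquad\|r^\nu\|_*\lesssim\eta\|u^\nu\|_* .$$

The entries of $D^2$ are $0$ for $i\le\nu+1$, $C_2$ for $i=\nu+2$, and $1$ otherwise.

Let $N_\nu(u)$ be the norm $\|\cdot\|_*$ of the vector obtained from $u$ by dividing the entries with $i\le\nu+1$ by $C_2$. Then $N_{\nu+1}(D^2u)\le N_\nu(u)$. For large $s_0$ we get

$$N_{\nu+1}(u^{\nu+1})\le(1+C\eta)N_\nu(u^\nu)\le2^{1/4}N_\nu(u^\nu).$$

Thus $\|u^\nu\|_*\le C_22^{\nu/4}\|u^0\|_*$. Since $\|D^2u^\nu\|\le C_22^{-\nu/2}\|u^\nu\|_*$, we obtain, again for large $s_0$,

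$$\|u^{\nu+1}\|\le\tfrac12\|u^\nu\|+C_2^2\,2^{-\nu/4}\|u^0\|_* .$$

It follows that $\|u^\nu\|\lesssim2^{-\nu/4}\|u^0\|_*$.

For $s\ge2$, $w$ is a $\frac14$-weight, and so

$$\|u^0\|_*\simeq\|\zeta^0\|_{0,w}\simeq\|x^0-x^*\|+\|a^0-a^*\|_{-,w}.$$

Finally, an iteration $k$ in round $\nu$ satisfies $k<4^s(\nu+1)(\nu+2)$. Hence $\nu>2^{-s}\sqrt k-2$, and the assertion follows. □

## 5. Lower bounds for the convergence rate

Part (a) of the next theorem shows that constant scaling is slow for every pair in the class whose extreme levels are nontrivial. Part (b) shows that the order in Theorem 1(a) is optimal for the class. Its proof adapts the classical Zolotarev-type argument for commuting operators.

**Theorem 2.**

(a) *Let Assumption 1 be satisfied, and suppose that $P'_0\ne0$ and $P''_L\ne0$. There is $c>0$, depending only on $\alpha,M,\sigma,K,\gamma$, with the following property. For every $\mu>0$ there is a starting point with $E_0>0$ for which the iteration (2), (3) with $\mu_k\equiv\mu$ satisfies*

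$$\|y^k-x^*\|_+\ge cE_0\qquad\text{whenever }\ 1/c\le k\le c\sqrt\kappa .$$

(b) *For every $L\ge1$ there are a space $H$ with levels $V_l$, elliptic operators $A,B$ with $\alpha=\frac12$ and $M=\sigma=1$, and a starting point with $E_0>0$, so that*

$$\|y^k-x^*\|_+\ge\tfrac12\exp\Bigl(-\frac{\pi^2(k+1)}{\ln\kappa}\Bigr)E_0$$

*for all $k$ and all positive $\mu_0,\mu_1,\dots$. This remains true if $\gamma\in(0,2]$ changes from iteration to iteration.*

*Proof.* (a) Write $\mu=\lambda2^{-n}$ with $\lambda\in[1,2)$. Replacing $(A,B,\mu)$ by $(\lambda A,\lambda B,2^{-n})$ preserves $x^k$ and $y^k$, and changes $M$ and $E_0$ by at most a factor $2$. So we may assume $\mu=2^{-n}$.

Let $l:=0$ if $n\ge L/2$, and $l:=L$ otherwise. Then $R_l\ne0$ and $\rho_l\le\kappa^{-1/2}$. Choose $z^0$ with $0\ne\Delta^0\in\operatorname{ran}R_l$. Lemma 5 with $w\equiv1$ gives

$$\|z^k-z^0\|^2\lesssim ke_0^2=k\rho_l\|\Delta^0\|^2 .$$

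For $k\le c\sqrt\kappa$ with small $c$, this implies $\|R_l\Delta^k\|\ge\frac12\|\Delta^0\|$, and hence $e_k\ge e_0/2$. On the other hand, (12), (13) and Lemma 5 give

$$e_k\lesssim2^{-n/2}\|y^k-x^*\|_++e_0/\sqrt k .$$

For $k\ge1/c$ the last term can be absorbed. We get $\|y^k-x^*\|_+\gtrsim2^{n/2}e_0\simeq\|\zeta^0\|_n$.

It remains to note that $\|\zeta^0\|_n\simeq\|\zeta^0\|_0\simeq E_0$. In case (A1), both norms are equivalent to $\|x^0-x^*\|_+$. In case (A2), $\zeta^0$ is $(x,0)$ with $x\in X_0$, or $(0,a)$ with $a\in\operatorname{ran}P''_L$, and the two norms are equal.

(b) Let $H:=L^2([1,\kappa],d\lambda/\lambda)$, and let $V_l$ consist of the functions supported in $[1,2^l]$. Let $A=B$ be multiplication by $\lambda$, and let $x^0(\lambda):=\lambda^{-1/2}$. Then (4) and (5) hold with the stated constants, $x^*=0$, and $E_0\le2\sqrt{\ln\kappa}$.

With $q(t):=|1-t|/(1+t)$ we have, pointwise in $\lambda$,

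$$|y^k|=q(\mu_k\lambda)x^k,\qquad x^{k+1}=\Bigl(1-\frac{2\gamma\mu_k\lambda}{(1+\mu_k\lambda)^2}\Bigr)x^k\ge q(\mu_k\lambda)^2x^k\ge0 .$$

Since $q\le1$ and $\int_0^\infty\ln q(t)\,dt/t=-\pi^2/2$, Jensen's inequality yields

$$\|y^k\|_+^2\ge\int_1^\kappa\prod_{i=0}^kq(\mu_i\lambda)^4\,\frac{d\lambda}\lambda\ge\ln\kappa\cdot\exp\Bigl(-\frac{2\pi^2(k+1)}{\ln\kappa}\Bigr).\qquad\square$$

## 6. Application to domain decomposition

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral Lipschitz domain with a conforming simplicial triangulation $\mathcal T_0$. Let $\mathcal T_l$ be its nested, shape-regular uniform refinements. Their maximal element diameters satisfy $h_l\simeq2^{-l}$, and we put $h:=2^{-L}$. By $S_l(\cdot)$ we denote the continuous functions on a set that are piecewise linear with respect to $\mathcal T_l$.

Let $\Phi:\Omega\times\mathbb R^{1+d}\to\mathbb R^{1+d}$ be measurable in its first argument, with $\Phi(\cdot,0)\in L^2$. Suppose that $\Phi(\xi,\cdot)$ is strongly monotone and Lipschitz continuous, uniformly in $\xi$. With $\mathrm Du:=(u,\nabla u)$, we seek the unique $u^*\in S_L(\Omega)$ satisfying

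$$\int_\Omega\Phi(\xi,\mathrm Du^*)\cdot\mathrm Dv\,d\xi=0\quad\text{for all }v\in S_L(\Omega). \tag{17}$$

This is a discretized quasilinear elliptic equation with natural boundary conditions.

Let $\Omega_1,\dots,\Omega_N$, $N\ge2$, be disjoint Lipschitz domains whose closures are unions of elements of $\mathcal T_0$ and cover $\overline\Omega$. Let $\Sigma_i$ be the union of the closed $(d-1)$-faces that separate $\Omega_i$ from other subdomains. We equip $S_L(\Sigma_i)$ with the levels $S_l(\Sigma_i)$ and with an inner product $\langle\cdot,\cdot\rangle_i$. This is either the product of $L^2(\Sigma_i)$, or $h^{d-1}$ times the Euclidean product of the nodal values. The two norms are equivalent, uniformly in $L$.

In this section, constants may depend on $\mathcal T_0$, the shape regularity, the subdomains, the two moduli of $\Phi$, and $\gamma$. They do not depend on $L$.

For $x\in S_L(\Sigma_i)$, let $u_i(x)\in S_L(\Omega_i)$ be the function with trace $x$ that satisfies (17) on $\Omega_i$ for all test functions vanishing on $\Sigma_i$. The nonlinear Steklov–Poincaré operator $F_i$ is defined by

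$$\langle F_i(x),v|_{\Sigma_i}\rangle_i=\int_{\Omega_i}\Phi(\xi,\mathrm Du_i(x))\cdot\mathrm Dv\,d\xi\quad\text{for all }v\in S_L(\Omega_i).$$

**Lemma 8.** *Each $F_i$ is elliptic, with constants independent of $L$.*

*Proof.* We drop the index $i$ from $F_i$, $u_i$ and $\Sigma_i$.

*Condition (4).* We use the following multilevel decomposition theorem [4]. Every $v\in S_L(\Omega_i)$ can be written as $v=\sum_{l=0}^Lv_l$ with $v_l\in S_l(\Omega_i)$ and $\sum_l4^l\|v_l\|_{L^2}^2\lesssim\|v\|_{H^1}^2$.

By scaling, $\|v_l|_\Sigma\|^2\lesssim2^l\|v_l\|_{L^2}^2$. Also $\|P_p(v|_\Sigma)\|\le\sum_{l\ge p}\|v_l|_\Sigma\|$. Young's convolution inequality gives $\|v|_\Sigma\|_+\lesssim\|v\|_{H^1}$. Hence

$$\langle F(x)-F(x'),x-x'\rangle\gtrsim\|u(x)-u(x')\|_{H^1}^2\gtrsim\|x-x'\|_+^2. \tag{18}$$

*Reduction of (5) to a linear estimate.* Let $x-x'\in\operatorname{ran}P_l$. Put $e:=\mathrm Du(x)-\mathrm Du(x')$ and $f:=\Phi(\cdot,\mathrm Du(x))-\Phi(\cdot,\mathrm Du(x'))$. Define the matrix field

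$$\mathsf A:=|e|^{-2}\bigl((e\cdot f)I+fe^\top-ef^\top\bigr)$$

where $e\ne0$, and $\mathsf A:=I$ elsewhere. It is bounded, its symmetric part is uniformly positive definite, and $\mathsf Ae=f$. Let $\mathfrak a(v,v'):=\int_{\Omega_i}\mathsf A\,\mathrm Dv\cdot\mathrm Dv'$.

For $y\in S_L(\Sigma)$, let $\mathcal Hy\in S_L(\Omega_i)$ be the extension with $\mathfrak a(\mathcal Hy,v)=0$ for all $v\in S_L(\Omega_i)$ vanishing on $\Sigma$. Define $\mathcal H^*$ in the same way for the adjoint form. For $y\in S_p(\Sigma)$, let $\mathcal E_py\in S_p(\Omega_i)$ be the extension by zero nodal values. Then $u(x)-u(x')=\mathcal H(x-x')$, and for $y\in\operatorname{ran}P_p$ we have

$$\langle F(x)-F(x'),y\rangle=\mathfrak a(\mathcal H(x-x'),\mathcal E_py)=\mathfrak a(\mathcal E_l(x-x'),\mathcal H^*y). \tag{19}$$

Put $\omega(t):=\{\xi\in\Omega_i\mid\operatorname{dist}(\xi,\Sigma)\le t\}$ and $\|v\|_{(t)}:=\|v\|_{H^1(\omega(t))}$. For $y\in S_l(\Sigma)$, the function $\mathcal E_ly$ vanishes outside $\omega(h_l)$. The strip $\omega(t)$ occupies at most the fraction $C2^lt$ of each element of $\mathcal T_l$. By scaling,

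$$\|\mathcal E_ly\|_{(t)}^2\lesssim\min\{1,2^lt\}\,2^l\|y\|^2. \tag{20}$$

We claim that there is $\sigma>0$ with

$$\|\mathcal Hy\|_{(t)}^2\lesssim(2^lt)^{2\sigma}\,2^l\|y\|^2\quad\text{for }y\in S_l(\Sigma)\text{ and }t\ge h_L, \tag{21}$$

and likewise for $\mathcal H^*$. Given this, use the middle term of (19) if $p\ge l$ and the last term if $p<l$. In both cases (19) is bounded by $C2^{-\sigma|p-l|}\|x-x'\|_+\|y\|_+$, which is (5).

*Proof of (21).* We use Widman's hole-filling technique [22]. The function $v:=\mathcal Hy-\mathcal E_ly$ vanishes on $\Sigma$. Put $\psi(t):=\|v\|_{(t)}$ and $g(t):=\|\mathcal E_ly\|_{(t)}$. Coercivity and (20) give $\psi(t)^2\lesssim2^l\|y\|^2$ for all $t$.

For small $t$, the strip $\omega(4t)$ is covered with bounded overlap by boundary patches of $\Omega_i$ of diameter $\simeq t$. These can be chosen uniformly Lipschitz after rescaling, each containing a piece of $\Sigma$ of measure $\simeq t^{d-1}$. The Poincaré–Friedrichs inequality on the patches gives

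$$\|v\|_{L^2(\omega(4t))}\lesssim t\,\psi(\Lambda t)$$

with a constant $\Lambda\ge4$. For $t\gtrsim1$ this inequality is trivial.

Let $t\ge h_L$. Let $\chi$ be a $(1/t)$-Lipschitz cutoff function that equals $1$ on $\omega(2t)$ and $0$ outside $\omega(3t)$. Let $\tilde v\in S_L(\Omega_i)$ be the nodal interpolant of $\chi v$. It equals $v$ on $\omega(t)$ and vanishes on $\Sigma$ and outside $\omega(4t)$. Elementwise scaling shows

$$\|\tilde v\|_{H^1}\lesssim\psi(4t)+t^{-1}\|v\|_{L^2(\omega(4t))}\lesssim\psi(\Lambda t).$$

In the identity $\mathfrak a(v,\tilde v)=-\mathfrak a(\mathcal E_ly,\tilde v)$ we split off the integral over $\omega(t)$ on the left. This gives

$$\begin{aligned}\psi(t)^2&\le C\Bigl(\bigl(\psi(\Lambda t)^2-\psi(t)^2\bigr)^{1/2}+g(\Lambda t)\Bigr)\psi(\Lambda t)\\ &\le\tfrac12\psi(\Lambda t)^2+C^2\bigl(\psi(\Lambda t)^2-\psi(t)^2+g(\Lambda t)^2\bigr).\end{aligned}$$

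Thus

$$\psi(t)^2\le\vartheta\,\psi(\Lambda t)^2+g(\Lambda t)^2,\qquad\vartheta:=\frac{C^2+1/2}{C^2+1}<1 .$$

Choose $\sigma\in(0,\frac12)$ with $\vartheta\le\Lambda^{-2\sigma}$. We iterate this inequality until the width of the strip reaches $2^{-l}$, and use (20). The result is $\psi(t)^2\lesssim(2^lt)^{2\sigma}2^l\|y\|^2$, and (21) follows. The argument for $\mathcal H^*$ is the same. □

**Lemma 9.** *Let $H:=\prod_iS_L(\Sigma_i)$ and $V_l:=\prod_iS_l(\Sigma_i)$. The subspace $X:=\{(v|_{\Sigma_i})_i\mid v\in S_L(\Omega)\}$ is compatible, with a constant independent of $L$.*

*Proof.* Since $\Omega$ is a Lipschitz domain, any two elements of $\mathcal T_l$ that share a node are linked by a chain of boundedly many elements, consecutive ones sharing a $(d-1)$-face through that node. In particular, a node common to $\overline\Omega_i$ and $\overline\Omega_j$, $i\ne j$, lies in $\Sigma_i\cap\Sigma_j$.

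Let $v\in V_l$. Define $\bar v\in X\cap V_l$ by averaging the components of $v$ at each interface node of $\mathcal T_l$. Along the chains above, the difference of two components at a node is a sum of jumps across interface faces through that node. By scaling,

$$\|v-\bar v\|^2\lesssim\sum_{\mathsf f}\|v_{i(\mathsf f)}-v_{j(\mathsf f)}\|_{L^2(\mathsf f)}^2 .$$

Here $\mathsf f$ runs through the interface faces, and $i(\mathsf f),j(\mathsf f)$ are the adjacent subdomains. The right-hand side does not change if an element of $X$ is subtracted from $v$. Hence it is $\lesssim\operatorname{dist}(v,X)^2$. □

These lemmas cover two methods. In both, (1) is equivalent to (17), and $u_i(x^*_i)=u^*|_{\Omega_i}$, where $x_i^*$ is the trace of $u^*$ on $\Sigma_i$.

(M1) Let $N=2$, $H=S_L(\Sigma_1)$, $A=F_1$, $B=F_2$, and $\gamma\in(0,2]$. Put $u_1^k:=u_1(x^k)$ and $u_2^k:=u_2(y^k)$. For $\gamma=2$ this is Lions' method [13] with Robin parameter $1/\mu_k$.

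(M2) Let $N\ge2$, let $H$ and $X$ be as in Lemma 9, and let $A=N_X$, $B=F_1\times\dots\times F_N$, and $\gamma\in(0,2)$. Put $u_i^k:=u_i(y_i^k)$. Step (2) consists of the independent Robin problems

$$\int_{\Omega_i}\Phi(\xi,\mathrm Du_i^k)\cdot\mathrm Dv\,d\xi+\bigl\langle\mu_k^{-1}(u_i^k-x_i^k)+a_i^k,v\bigr\rangle_i=0\quad\text{for all }v\in S_L(\Omega_i).$$

With the nodal inner product, step (3) only requires averages at the interface nodes. If $\Phi(\xi,\cdot)$ is a gradient, this is the relaxed alternating direction method of multipliers [8, 11].

**Theorem 3.** *Under the assumptions of this section, let (M1) or (M2) be run with the parameters of Theorem 1(a) and $s=s_0$. Then, with $c,C>0$ independent of $h$,*

$$\sum_i\|u_i^k-u^*\|_{H^1(\Omega_i)}\le C\exp\Bigl(-\frac{ck}{\log(1/h)}\Bigr)E_0\quad\text{for all }k .$$

*If $x^0=0$, and in (M2) also $a^0=0$, then $E_0\le C\|\Phi(\cdot,0)\|_{L^2}$.*

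*Proof.* By Lemmas 8 and 9, Assumption 1 holds with $\kappa=1/h$ and with constants independent of $h$. By (18) and (8),

$$\|u_i(x)-u_i(x')\|_{H^1}\simeq\|x-x'\|_+ .$$

So the first assertion follows from Theorem 1(a).

For the second, note that $\|x^*\|_+\lesssim\|u^*\|_{H^1}\lesssim\|\Phi(\cdot,0)\|_{L^2}$. In (M1) this suffices, by (8). In (M2) we apply the displayed equivalence to the map $\Phi(\xi,e)=e$. It shows that every $x\in S_L(\Sigma_i)$ has an extension in $S_L(\Omega_i)$ with $H^1$-norm $\lesssim\|x\|_+$. Testing the definition of $F_i$ with these extensions gives

$$\|a^*\|_-\lesssim\|\Phi(\cdot,\mathrm Du^*)\|_{L^2}\lesssim\|\Phi(\cdot,0)\|_{L^2}.\qquad\square$$

**Remark 3.** Theorem 2(a) applies to both methods. The constant functions show that $P'_0\ne0$. In (M1) we have $P''_L\ne0$ because $V_{L-1}\ne H$. In (M2), the jumps of the elements of $X+V_{L-1}$ are piecewise linear on $\mathcal T_{L-1}$, so $X+V_{L-1}\ne H$ and again $P''_L\ne0$. Thus every constant Robin parameter needs at least of the order of $h^{-1/2}$ iterations, from a suitable starting point, to reduce the error permanently by a fixed factor. The sweep does this in $O(\log(1/h))$ iterations from every starting point.
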